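\documentclass[journal,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bmm}{\boldsymbol{m}}

\begin{document}

\title{A Short Convergence Proof for\\ Rapidly Adapting Moment Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rapidly adapting moment estimation (RAME) is an adaptive gradient method that obtains its individual learning rates from the first moment of the gradients alone. Zhang, Niwa and Kleijn showed that deterministic RAME reaches an approximately stationary point of an $L$-smooth nonconvex function, by adapting a long argument for Adam. We prove their theorem in full in a few lines. The proof takes a constant step size and controls the momentum through the inequality $a\varphi(b)\leq a\varphi(a)+b\varphi(b)$, valid for every odd increasing function $\varphi$. It needs neither the line search and eigenvalue estimates of the original proof nor the convex kinetic energy of Hamiltonian analyses, and it invokes no external result. Replacing one step by the rearrangement inequality extends the conclusion to every momentum parameter $\beta<1$.
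\end{abstract}

\section{Introduction}

Gradient methods with momentum are standard tools for training deep neural networks. Their prototype is the heavy-ball (HB) method, introduced by Polyak in 1964 \cite{Polyak64}, which moves along a weighted sum of past gradients known as the first moment. Adaptive methods such as AdaGrad \cite{Duchi11} and Adam \cite{Kingma15} rescale each coordinate of the update by means of a second moment. In 2019, Zhang, Niwa and Kleijn \cite{Zhang19} proposed to let the first moment do the rescaling itself. Their method, \emph{rapidly adapting moment estimation (RAME)}, reads
\begin{align}
\bmm_t &= \beta \bmm_{t-1} + \alpha \nabla f(\bx_{t-1}) \label{equ:m}\\
\bx_t &= \bx_{t-1} - \eta_t \frac{\bmm_t}{|\bmm_t|^q+\xi}. \label{equ:x}
\end{align}
The main theorem of \cite{Zhang19} says that if $\beta$ and $\alpha$ are small in terms of a tolerance $\epsilon$, then suitable step sizes $\{\eta_t\}$ bring the gradient norm down to $\epsilon$. Its proof is modelled on the analysis of Adam by De, Mukherjee and Ullah \cite{De18}.

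In the literature, momentum methods have also been analysed through energy functions. In 1993, Zavriev and Kostyuk \cite{Zavriev93} treated HB for nonconvex objectives. In 2018, Maddison et al.\ \cite{Maddison18} allowed the update direction to be the gradient of a convex kinetic energy evaluated at the first moment, and Chen et al.\ \cite{Chen23} later developed a related analysis for Lion. The nonconvex argument of \cite{Maddison18} predates RAME but can be adapted to it, and it is the shortest earlier route to the theorem that we know. In 2026, Lu et al.\ \cite{Lu26} and Feoktistov et al.\ \cite{Feoktistov26} studied closely related updates with stochastic gradients, under a stronger smoothness assumption than that of \cite{Zhang19}.

In this work, we give a more elementary proof. It rests on two observations. Firstly, the theorem is trivial unless its hypothesis forces $\beta<1/2$. Secondly, when $\beta<1/2$, the contribution of the old moment $\bmm_{t-1}$ can be absorbed simply by asking, in each coordinate, which of $|\bmm_{t-1}|$ and $|\bmm_t|$ is larger. What remains is the textbook proof for gradient descent. We then show that a one-step modification covers all $\beta<1$, which supplies the weaker condition on $\beta$ asked for in \cite[Sec.~V]{Zhang19}.

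Section~\ref{sec:problem} fixes the notation and the setting. Section~\ref{sec:analysis} contains the theorem, its complete proof and the extension. Section~\ref{sec:comparison} compares the proof with earlier arguments, and Section~\ref{sec:conclusion} concludes.

\section{Notations and Problem Definition}
\label{sec:problem}

\begin{algorithm}[t]
\caption{Deterministic RAME \cite{Zhang19} with constant $(\beta,\alpha)$}
\label{alg:RAME}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $0\leq\beta<1$, $\alpha>0$, $0\leq q<1$, $\xi>0$, step sizes $\eta_t>0$
\STATE {\bfseries Init.:} $\bx_0\in\mathbb{R}^d$, $\bmm_0=\boldsymbol{0}$
\FOR{$t=1,2,\ldots$}
\STATE $\bg_t \leftarrow \nabla f(\bx_{t-1})$
\STATE $\bmm_t \leftarrow \beta\bmm_{t-1}+\alpha\bg_t$
\STATE $\bx_t \leftarrow \bx_{t-1}-\eta_t\varphi(\bmm_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Vectors in $\mathbb{R}^d$ are set in bold. We write $\langle\cdot,\cdot\rangle$ for the standard inner product, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. Scalar functions act on vectors coordinate by coordinate. With
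\begin{align}
\varphi(a)=\frac{a}{|a|^q+\xi},\qquad a\in\mathbb{R}, \label{equ:phi}
\end{align}
where $|a|^0=1$, the updates (\ref{equ:m})-(\ref{equ:x}) take the form of Alg.~\ref{alg:RAME}. The parameter ranges listed there are those of \cite{Zhang19} and are assumed throughout.

The problem is to find a point at which the gradient of $f$ is small. The objective may be nonconvex and belongs to the following class, as in \cite[Def.~1]{Zhang19}.

\begin{definition}[$L$-smoothness]
\label{def:smooth}
Let $L>0$. A differentiable function $f:\mathbb{R}^d\to\mathbb{R}$ is called $L$-smooth if $\inf f>-\infty$ and, for all $\bx,\by\in\mathbb{R}^d$,
\begin{align}
f(\by)\leq f(\bx)+\langle\nabla f(\bx),\by-\bx\rangle+\frac{L}{2}\|\by-\bx\|_2^2. \label{equ:smooth}
\end{align}
\end{definition}

We denote the initial gap by $\Delta=f(\bx_0)-\inf f$.

\section{Convergence Analysis for Deterministic RAME}
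\label{sec:analysis}

In this section, we first state and prove the theorem of Zhang, Niwa and Kleijn. We then drop its condition on $\beta$.

\subsection{The convergence theorem}

\begin{theorem}[{\cite[Thm.~1]{Zhang19}}]
\label{thm:main}
Let $f$ be $L$-smooth with $\|\nabla f(\bx)\|_\infty\leq\sigma$ for all $\bx$, and let $\epsilon>0$. Assume that the parameters of Alg.~\ref{alg:RAME} obey
\begin{align}
\beta &< \frac{\epsilon}{\sqrt{d}\sigma+\epsilon} \label{equ:beta}\\
\alpha &< \left(\frac{\xi(1-\beta)^q}{\sigma^q}\left(\frac{(1-\beta)\epsilon}{\beta\sqrt{d}\sigma}-1\right)\right)^{1/q}. \label{equ:alpha}
\end{align}
Then, for some positive step sizes $\{\eta_t\}$ and some $T$,
\begin{align}
\min_{t=2,\ldots,T+1}\|\nabla f(\bx_t)\|_2\leq\epsilon. \label{equ:goal}
\end{align}
\end{theorem}

\begin{proof}
If $\epsilon\geq\sqrt{d}\sigma$, every gradient has Euclidean norm at most $\epsilon$ and we are done. Otherwise (\ref{equ:beta}) gives $\beta<1/2$, and we take $\eta_t=\eta=(1-2\beta)\xi/(\alpha L)$ for all $t$.

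The function $\varphi$ is odd. It is increasing, since $1/\varphi(a)=a^{q-1}+\xi/a$ is positive and decreasing for $a>0$. Hence, for real $a,b$ and $c=\max(|a|,|b|)$,
\begin{align}
a\varphi(b)\leq c\varphi(c)\leq a\varphi(a)+b\varphi(b). \label{equ:key}
\end{align}
Put $\bh_t=\varphi(\bmm_t)$ and $p_t=\langle\bmm_t,\bh_t\rangle$. Then $p_0=0$, and $p_t\geq\xi\|\bh_t\|_2^2$ by (\ref{equ:phi}). Using $\alpha\bg_t=\bmm_t-\beta\bmm_{t-1}$ and then (\ref{equ:key}) in each coordinate, we get
\begin{align}
\alpha\langle\bg_t,\bh_t\rangle &= p_t-\beta\langle\bmm_{t-1},\bh_t\rangle \nonumber\\
&\geq p_t-\beta(p_{t-1}+p_t). \label{equ:align}
\end{align}
Now sum (\ref{equ:smooth}) over the first $n$ steps and insert (\ref{equ:align}). Since $\sum_{t=1}^n p_{t-1}\leq\sum_{t=1}^n p_t$,
\begin{align}
\Delta &\geq \sum_{t=1}^n\Big(\eta\langle\bg_t,\bh_t\rangle-\frac{L\eta^2}{2}\|\bh_t\|_2^2\Big) \nonumber\\
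&\geq \Big(\frac{\eta(1-2\beta)}{\alpha}-\frac{L\eta^2}{2\xi}\Big)\sum_{t=1}^n p_t
=\frac{L\eta^2}{2\xi}\sum_{t=1}^n p_t. \label{equ:sum}
\end{align}
As $n$ is arbitrary, $p_t\to0$. Because $p_t\geq\|\bmm_t\|_\infty\,\varphi(\|\bmm_t\|_\infty)$ and $\varphi$ is increasing, $\bmm_t\to\boldsymbol{0}$. Therefore $\nabla f(\bx_t)=(\bmm_{t+1}-\beta\bmm_t)/\alpha\to\boldsymbol{0}$, and (\ref{equ:goal}) holds for all large $T$.
\end{proof}

\begin{remark}
Condition (\ref{equ:alpha}) was not used, and $\sigma$ and (\ref{equ:beta}) served only to give $\beta<1/2$. Inequality (\ref{equ:key}) is not new. It is a crude form of Young's inequality, familiar from the theory of Orlicz spaces.
\end{remark}

\subsection{On removing the condition on $\beta$}

The threshold $1/2$ arises because (\ref{equ:align}) charges each $p_t$ twice. The classical rearrangement inequality shows that, after summation over $t$, one charge is enough. This leads to the next result, which also provides an explicit value of $T$ for Theorem~\ref{thm:main}.

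\begin{theorem}
\label{thm:all}
Let $f$ be $L$-smooth. Run Alg.~\ref{alg:RAME} with any $0\leq\beta<1$ and $\alpha>0$, and with $\eta_t=\eta=(1-\beta)\xi/(\alpha L)$. Then $\nabla f(\bx_t)\to\boldsymbol{0}$. If moreover $\|\nabla f(\bx)\|_\infty\leq\sigma$ for all $\bx$, then for every $\epsilon>0$, (\ref{equ:goal}) holds for every positive integer
\begin{align}
T\geq\frac{2L\Delta}{\epsilon^2}\Big(\frac{1+\beta}{1-\beta}\Big)^2\frac{M}{\xi}, \label{equ:T}
\end{align}
where $M=\xi+(\alpha\sigma/(1-\beta))^q$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:all}, where the rearrangement inequality that is needed is also proved.
\end{proof}

Theorem~\ref{thm:all} admits the value $\beta=0.9$ used in the experiments of \cite{Zhang19}. Like Theorem~\ref{thm:main}, it requires $\xi>0$, whereas those experiments take $\xi=0$.

\section{Comparison with Earlier Arguments}
\label{sec:comparison}

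The difficulty in analysing RAME is that $-\bh_t$ need not be a descent direction. In this section, we review how earlier arguments deal with it and identify the parts that our proof does without.

\subsection{Revisiting the original proof}

The proof in \cite{Zhang19}, like its model in \cite{De18}, forces descent at every iteration. It supposes for a contradiction that all gradient norms exceed $\epsilon$, and picks $\eta_t$ by minimizing the right side of (\ref{equ:smooth}) along $-\bh_t$. One lemma expands $\bmm_t$ in past gradients and bounds it, and another bounds the eigenvalues of $\mathrm{diag}(|\bmm_t|^q+\xi)$. A long computation with two auxiliary constants then bounds $\langle\bg_t,\bh_t\rangle$ away from zero, which is where (\ref{equ:beta}) and (\ref{equ:alpha}) come from.

None of these steps occurs in our proof. We allow $\langle\bg_t,\bh_t\rangle$ to be negative at individual iterations and control only its sum. Accordingly, we do not obtain a monotone decrease of $f(\bx_t)$, which the theorem does not assert.

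\subsection{Revisiting the energy argument}

The closest earlier work is \cite[Lemma~3.5]{Maddison18}. For $0<\beta<1$ and a constant step size, RAME is a rescaling of the first explicit method of that paper, with kinetic energy
\begin{align}
k(\bmm)=\sum_{i=1}^d\int_0^{m_i}\frac{a}{|a|^q+\xi}\,da. \nonumber
\end{align}
To follow this route, one matches the two parametrizations, checks that $k$ is strictly convex, and bounds $\|\nabla k\|_2^2$ by a multiple of $k$. The matching and the last bound can be avoided by redoing the argument for RAME alone. Even then, one has to introduce $k$, deduce its convexity from the monotonicity of $\varphi$, apply the tangent inequality
\begin{align}
k(\bmm_t)-k(\bmm_{t-1})\leq\langle\bmm_t-\bmm_{t-1},\bh_t\rangle, \label{equ:tangent}
\end{align}
and find the weight that makes $f(\bx_t)+(\eta\beta/\alpha)k(\bmm_t)$ decrease.

Our proof shares the outer frame of this argument: it sums (\ref{equ:smooth}) with a constant step size and passes from $\bmm_t\to\boldsymbol{0}$ to $\bg_t\to\boldsymbol{0}$. The whole construction in between is replaced by the comparison of two numbers in (\ref{equ:key}). The role of $k(\bmm_t)$ is taken by $p_t$, which appears in the calculation anyway, so no integral and no convexity are involved. The price is a factor of two in front of $\beta$, and this costs nothing in Theorem~\ref{thm:main}.

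The energy argument works for all $\beta<1$, so we do not regard the convergence statement of Theorem~\ref{thm:all} as new in substance. Indeed, Lemma~\ref{lem:rearr} in the appendix also follows by summing (\ref{equ:tangent}), in line with Rockafellar's correspondence between cyclically monotone maps and convex functions \cite{Rockafellar66}.

\subsection{On analyses with Lipschitz gradients}

Lu et al.\ \cite{Lu26} analyse the update (\ref{equ:m})-(\ref{equ:x}) with $\xi=0$. Feoktistov et al.\ \cite{Feoktistov26} treat nonlinearities generated by strongly convex regularizers, using Fenchel conjugates and an estimate of the error between moment and gradient. Both works allow gradient noise, which we do not. Both also assume that $\nabla f$ is Lipschitz continuous, which the one-sided inequality (\ref{equ:smooth}) does not imply. For example, $f(x)=\exp(-|x|^{3/2})$ is $L$-smooth with a bounded derivative, but $f'$ is not Lipschitz near $0$. As stated, those results therefore do not cover Theorem~\ref{thm:main}.

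\section{Conclusions}
\label{sec:conclusion}

We have given a short, self-contained proof of the convergence theorem for deterministic RAME. Beyond the usual analysis of gradient descent, it needs only the scalar inequality (\ref{equ:key}). The step size is explicit and constant, and the condition on $\alpha$ turns out to be superfluous. The formula for $\varphi$ enters only through three properties: $\varphi$ is odd, it is strictly increasing, and $|\varphi(a)|\leq|a|/\xi$. The proof thus applies unchanged to HB with any coordinate-wise nonlinearity of this kind.

It would be of interest to find an equally short argument for the minibatch version of RAME, in which the gradient noise is correlated with $\bh_t$.

\appendices

\section{Proof for Theorem~\ref{thm:all}}
\label{app:all}

We begin with a special case of the rearrangement inequality \cite[Ch.~X]{HLP52}. The use of such inequalities for the stability of difference equations with a monotone nonlinearity goes back to Willems and Brockett \cite{Willems68}.

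\begin{lemma}
\label{lem:rearr}
For real numbers $a_0=0,a_1,\ldots,a_n$,
\begin{align}
\sum_{t=1}^n a_{t-1}\varphi(a_t)\leq\sum_{t=1}^n a_t\varphi(a_t). \nonumber
\end{align}
\end{lemma}

\begin{proof}
Arrange the numbers on a circle, with $a_{-1}=a_n$. Since $\varphi(a_0)=0$, the claim is that the cyclic sum $\sum_{t=0}^n(a_t-a_{t-1})\varphi(a_t)$ is nonnegative. Remove a largest number $b$ from the circle. If its predecessor is $a$ and its successor is $c$, the cyclic sum drops by
\begin{align}
&(b-a)\varphi(b)+(c-b)\varphi(c)-(c-a)\varphi(c) \nonumber\\
&\qquad=(b-a)\big(\varphi(b)-\varphi(c)\big)\geq0. \nonumber
\end{align}
Repeat until one number is left, when the sum is zero.
\end{proof}

We keep the notation $\bh_t$ and $p_t$ from the proof of Theorem~\ref{thm:main}. Applied in each coordinate, Lemma~\ref{lem:rearr} gives $\sum_{t=1}^n\langle\bmm_{t-1},\bh_t\rangle\leq\sum_{t=1}^n p_t$. By the first line of (\ref{equ:align}),
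\begin{align}
\alpha\sum_{t=1}^n\langle\bg_t,\bh_t\rangle\geq(1-\beta)\sum_{t=1}^n p_t. \nonumber
\end{align}
Hence (\ref{equ:sum}) holds for the present $\eta$, with $1-\beta$ in place of $1-2\beta$. It follows that
\begin{align}
\sum_{t=1}^\infty p_t\leq\frac{2\xi\Delta}{L\eta^2}=\frac{2\alpha^2L\Delta}{(1-\beta)^2\xi}, \label{equ:psum}
\end{align}
and $\nabla f(\bx_t)\to\boldsymbol{0}$ as before.

Suppose now that $\|\nabla f(\bx)\|_\infty\leq\sigma$ for all $\bx$. Induction on (\ref{equ:m}) gives $\|\bmm_t\|_\infty\leq\alpha\sigma/(1-\beta)$, so that $\|\bmm_t\|_2^2\leq Mp_t$ by (\ref{equ:phi}). Apply the triangle inequality for square-summable sequences to $\alpha\bg_t=\bmm_t-\beta\bmm_{t-1}$, and then use (\ref{equ:psum}):
\begin{align}
\sum_{t=1}^\infty\|\bg_t\|_2^2&\leq\frac{(1+\beta)^2}{\alpha^2}\sum_{t=1}^\infty\|\bmm_t\|_2^2 \nonumber\\
&\leq 2L\Delta\Big(\frac{1+\beta}{1-\beta}\Big)^2\frac{M}{\xi}. \nonumber
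\end{align}
The left side is at least $T\min_{t=2,\ldots,T+1}\|\nabla f(\bx_t)\|_2^2$, so (\ref{equ:T}) implies (\ref{equ:goal}). \hfill$\square$

\end{document}
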